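# Only Normal Teachers Need Apply: Harnessing Spurious Features in Regression Without Labels

Claude

*Autonomous unpublished manuscript*

## Abstract

A predictor built on stable features can teach a model how to use spurious features in a new, unlabeled domain. For binary labels, Eastwood et al. proved that any informative teacher will do, as long as the two kinds of features are independent given the label. We ask which teachers will do for a real-valued label in the standard invariant model $Y=f_S(X_S)+Z$. The answer depends on the shape of the noise. Suppose the stable prediction has a regular density on an interval and the unstable feature is one bit. We prove that the optimal joint predictor can be learned at rate $1/n$, up to logarithms, *if and only if $Z$ is Gaussian*. With $\ell_n=\log n/\log\log n$, the Gaussian minimax excess risk has order $\ell_n^4/n$. Every other finite-variance noise costs at least $e^{c\ell_n}/n$ infinitely often, and this gap is sharp. For Laplace, logistic and Student noise, and for all non-Gaussian sub-Gaussian noise, no polynomial rate is possible. Under a regularity condition on the characteristic function we find the exact minimax exponent, and we give an algorithm that attains it.

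## 1 Introduction

A model that leans on spurious features can fail when their relation to the label changes. Invariant prediction guards against this by keeping only the stable features [1, 13]. Eastwood et al. [8] showed that the rest need not be wasted. Their Stable Feature Boosting (SFB) uses the stable predictor as a teacher and relearns the unstable features from unlabeled test data. For a binary label, a teacher barely above chance leads to the optimal joint predictor.

That theory concerns finitely many classes. Invariant prediction, however, began with regression models such as

$$Y=f_S(X_S)+Z,\qquad Z\perp X_S,\tag{1}$$

in which $f_S$ and the law of $Z$ are shared by all domains.

To see what can change, write $T=f_S(X_S)$ and let the unstable feature be a color $X_U\in\{\pm1\}$ generated from $Y$. Suppose $Z$ is uniform on $[-\frac12,\frac12]$, and compare the two test domains with $\mathbb E[X_U\mid Y]=\pm\sin(2\pi Y)$. In both, the color is a fair coin independent of $X_S$, so their unlabeled data have the same law. Yet their optimal predictors, $T\pm X_U\cos(2\pi T)/(2\pi)$, correct the teacher in opposite directions.

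If instead $Z\sim N(0,\sigma^2)$, Stein's identity [16] gives

$$\mathbb E[Y\mid T=t,X_U=u]=t+\sigma^2\,\partial_t\log\Pr[X_U=u\mid T=t],\tag{2}$$

and the right side involves no labels. Which example is typical? For which noise laws can a stable predictor teach us to use unstable features?

Identifiability turns out to be the wrong criterion. With logistic noise the unlabeled distribution determines the whole test domain, and still no method achieves a polynomial rate. We show that near-parametric adaptation characterizes the Gaussian law.

**Structure and contributions.** We review earlier work in §2 and pose the problem in §3. The main theorems are in §4, the algorithm in §5, and examples in §6. Open questions follow in §7, and complete proofs are in the appendices.

- **Characterization:** Only Gaussian noise permits adaptation at rate $\mathrm{polylog}(n)/n$. We find its exact rate and the sharp gap separating it from all other laws (Thm. 4.1).
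- **Rates:** A polynomial rate forces the cumulant generating function of the noise to be entire (Thm. 4.2). Its order and the smoothness of the noise then give the exponent (Thm. 4.4).
- **Algorithm:** One polynomial regression, followed by a correction built from the noise cumulants, attains these rates. The correction also gives a label-free loss for unstable features of any type (Prop. 5.2).

## 2 Related Work

**Adaptation with stable and unstable features.** SFB [8] recovers $P_{Y\mid X_U}$ by inverting a pseudo-label confusion matrix and then combines it with the stable prediction. Identification under sparse joint shift also uses a rank condition on finitely many classes [17]. Von Kügelgen et al. [19, 20] study unlabeled data with cause and effect features, which is our causal structure, by fitting models of the mechanisms. We leave the unstable mechanism arbitrary and determine what any method can achieve.

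**Berkson errors and instrumental variables.** Recovering $\mathbb E[X_U\mid Y]$ in (1) is regression with Berkson errors [4]. Its identifiability is a completeness question [6, 12]. Severini and Tripathi [15] show that a functional of such a regression is estimable at the parametric rate only if it has an exact representation through observed variables. Our Lemma A.2 is an approximate version of that idea, using a modulus of continuity in the manner of Donoho and Liu [7]. The new step is to determine which noise laws admit these approximate representations.

**Tweedie formulas and empirical Bayes.** In the reverse model $X_S=Y+Z$, posterior means have explicit formulas for many noise laws, including Laplace and logistic [14, 18]. For Gaussian noise and bounded priors, Chen and Wu [3] obtain the sharp regret $\ell_n^2/n$. Our Gaussian upper bound shares their use of polynomial approximation. Kang et al. [9] fix Gaussian or Poisson observations and vary the posterior functional. We vary the noise and work in the causal direction, where the existence of such a formula no longer leads to a polynomial rate.

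**Characterizations of the Gaussian law.** We rely on a theorem of Marcinkiewicz [11], as strengthened by Ostrovskii [10]. To our knowledge, it has not previously been connected to rates of label-free adaptation.

| Work | Label | Known mechanism | Conclusion |
|---|---|---|---|
| SFB [8] | finite | $P_{Y\mid X_S}$, full rank | consistency |
| Tweedie formulas [14, 18] | real | $P_{X_S\mid Y}$ | population identities |
| Chen and Wu [3] | real | $X_S=Y+Z$, Gaussian | sharp rate, with no $X_U$ |
| **This paper** | real | $Y=f_S(X_S)+Z$, any finite-variance $Z$ | characterization and rates |

## 3 Problem Setup: Stable Causes and Unstable Effects

**Setup.** The test domain follows (1), with $\mathbb EZ=0$ and $0<\sigma^2=\mathbb EZ^2<\infty$. Let $\mu$ be the law of $T=f_S(X_S)$, and let $\varphi(\xi)=\mathbb Ee^{i\xi Z}$. We give the learner $f_S$ and the laws of $X_S$ and $Z$, so none of our lower bounds comes from a poorly trained teacher.

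Until §5 the unstable feature is one bit, $X_U\in\{\pm1\}$. As in [8], it is *complementary*: $X_U\perp X_S\mid Y$. A test domain is then described by $q(y)=\mathbb E[X_U\mid Y=y]$. We allow every mechanism under which neither value is rare:

$$\mathcal Q=\{q:\mathbb R\to[-1,1]\text{ Borel}:\ |\mathbb Eq(Y)|\le\tfrac12\}.$$

Define

$$D_q(t)=\mathbb E\,q(t+Z),\qquad N_q(t)=\mathbb E[Z\,q(t+Z)].$$

By Bayes' rule, the optimal joint predictor for squared loss is

$$m_q(t,u)=t+\frac{u\,N_q(t)}{1+u\,D_q(t)}.\tag{3}$$

**Definition 3.1 (Light-tailed and regular teachers).** $T$ is *light-tailed* if $\mathbb Ee^{c|T|}<\infty$ for every $c$. It is *regular* if it takes values in $[-1,1]$ and has a density there that is bounded above and away from zero.

Any other interval reduces to $[-1,1]$ by shifting and rescaling. Regular teachers can therefore be arbitrarily weak or strong relative to the noise.

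### 3.1 Adaptation *with labels*

With test labels, the shape of the noise hardly matters.

**Proposition 3.2 (Labeled benchmark).** *Let $T$ be regular. Suppose $Z$ has an a.e. positive density $p$ with*

$$\int\sup_{|t|\le1}\big(1+(y-t)^2\big)p(y-t)\,dy<\infty.$$

*Then $n$ labeled examples give excess risk $O(1/n)$, uniformly over $\mathcal Q$.*

### 3.2 Adaptation *without labels*

The learner now sees $n$ independent copies of $(X_S,X_U)$. Its minimax excess risk and minimax exponent are

$$R_n=\inf_{\hat m}\sup_{q\in\mathcal Q}\mathbb E\big[(\hat m(X_S,X_U)-m_q(T,X_U))^2\big],\qquad \alpha^*=\sup\{\alpha\ge0:R_n=O(n^{-\alpha})\}.$$

The expectation is over the sample and an independent test point.

Unlabeled data reveal $D_q(t)=\mathbb E[X_U\mid T=t]$, whereas (3) also needs $N_q$. Following SFB would mean recovering $q$ first. That is unstable even for Gaussian noise, where $q(y)=\sin(\xi y)$ gives $|D_q|\le e^{-\sigma^2\xi^2/2}$. This leaves three questions:

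1. When can we pass from $D_q$ directly to $N_q$ at nearly the labeled rate?
2. When is a polynomial rate possible?
3. If one is possible, what is its exponent?

## 4 Theory: Which Noise Laws Make a Good Teacher?

Throughout, $\ell_n=\log n/\log\log n$. Constants $c,C>0$ may depend on the laws of $T$ and $Z$, and rates are asymptotic in $n$.

### 4.1 Near-parametric adaptation characterizes the Gaussian law

**Theorem 4.1 (The Gaussian gap).** *Let $T$ be regular.*

*(a) If $Z$ is Gaussian, then $R_n\asymp\ell_n^4/n$.*

*(b) If $Z$ is not Gaussian, there is $c>0$ such that $R_n\ge e^{c\ell_n}/n$ for infinitely many $n$.*

*(c) If $Z$ is a standard Gaussian plus an independent centered Poisson(1) variable, then $R_n\le e^{C\ell_n}/n$.*

The factor $e^{c\ell_n}$ exceeds every power of $\log n$. Hence $R_n\le\mathrm{polylog}(n)/n$ holds exactly for Gaussian noise. Part (c) shows that (b) cannot be improved beyond the constant $c$. Part (b) assumes nothing about $Z$ besides finite variance.

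*Proof sketch of (b).* By duality, a good learner yields weights $\psi$ of moderate norm such that

$$\mathbb E[h(T)\,Z\,q(Y)]\approx\mathbb E[\psi(T)\,q(Y)]\quad\text{for all bounded }q.$$

Take $q(y)=e^{i\xi y}$ and a suitable $h$. Then $(\sin\xi/\xi)\,\varphi'(\xi)/\varphi(\xi)$ is approximated near zero by Fourier transforms of functions on $[-1,1]$. These approximations converge so fast that they must converge in the whole complex plane. Their norms then force $\log\varphi$ to be entire and to grow more slowly than every exponential. Only the Gaussian law has this property. The full proof is in App. C.

### 4.2 A barrier to polynomial rates

**Theorem 4.2 (Polynomial rates require entire cumulants).** *Let $T$ be light-tailed. If $\alpha^*>0$, then $\mathbb Ee^{wZ}$ is finite and nonzero for every $w\in\mathbb C$. Equivalently, $K(w)=\log\mathbb Ee^{wZ}$ is entire.*

This excludes both heavy tails and light non-Gaussian tails.

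**Corollary 4.3.** *Let $T$ be light-tailed. Then $\alpha^*=0$ in each of these cases:*

*(a) $\mathbb Ee^{c|Z|}=\infty$ for some $c$;*

*(b) $Z$ is not Gaussian and $\mathbb Ee^{|Z|^{1+\eta}}<\infty$ for some $\eta>0$.*

*Moreover, if $T$ and $Z$ are sub-Gaussian and $Z$ is not Gaussian, then $R_n\ge e^{-C\sqrt{\log n}}$ for all large $n$. If $T$ and $Z$ are bounded, then $R_n\ge c$.*

The barrier applies even to identifiable models. Take logistic noise and a regular teacher. Then $D_q$ is real-analytic, so its values on $[-1,1]$ determine it everywhere. Since $\varphi$ has no real zeros, Wiener's Tauberian theorem shows that $D_q$ determines $q$ almost everywhere. Nevertheless $\alpha^*=0$.

### 4.3 The exact exponent

The exponent depends on two indices. The first is the growth order of the cumulant generating function:

$$\rho=\max\Big\{1,\ \limsup_{r\to\infty}\frac{\log\log\max_{|w|\le r}|K(w)|}{\log r}\Big\},$$

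with $\rho=\infty$ if $K$ is not entire. The second measures the smoothness of the noise:

$$\beta=\lim_{|\xi|\to\infty}\frac{\log\log(e/|\varphi(\xi)|)}{\log|\xi|}\in[0,\infty].$$

**Theorem 4.4 (Minimax exponent).** *Let $T$ be regular. Suppose the limit $\beta$ exists and $\beta\ne1$. Then*

$$\alpha^*=\begin{cases}\dfrac{1/\rho-1/\beta}{1-1/\beta}&\text{if }\rho<\beta,\\[2mm]0&\text{otherwise.}\end{cases}$$

For fixed $\rho$, the exponent is nondecreasing in $\beta$. Smoother noise thus helps, although it makes deconvolution harder. The reason is that $N_q(t)$ generally depends on $D_q$ outside the range of the teacher's predictions. The index $\rho$ governs how far we must extrapolate, and $\beta$ governs how well we can.

## 5 Algorithm: Cumulant Correction

Write $K'(w)=\sum_{j\ge0}c_jw^j$, so that $j!\,c_j$ is the $(j+1)$-th cumulant of $Z$. The classical cumulant expansion of Stein's identity [2] reads $N_q=\sum_jc_jD_q^{(j)}$. We apply its truncation $\mathcal K_k=\sum_{j\le k}c_j\partial^j$ to a polynomial fit of $D_q$. As in stable extrapolation of analytic functions [5], the degree acts as the regularizer.

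> **Algorithm 1: Cumulant correction.**
> **Input:** the stable predictor, the noise cumulants, unlabeled test data, and a degree $k$.
> 1. Compute $T_i=f_S(X_{S,i})$.
> 2. Fit a polynomial $\hat D$ of degree at most $k$ to the pairs $(T_i,X_{U,i})$ by least squares.
> 3. Set $\hat N=\mathcal K_k\hat D$.
> 4. Return $\hat m(t,u)=t+\mathrm{clip}_{[-\sigma/\lambda,\,\sigma/\lambda]}\dfrac{u\hat N(t)}{\max\{1+u\hat D(t),\lambda\}}$.

Here $\lambda>0$ is the lower bound on the denominator of (3) given by Lemma B.1. The algorithm never estimates $q$.

**Guarantee.** Let $\mathcal P_k$ be the polynomials of degree at most $k$, with the $L^2(\mu)$ inner product. Let $\Gamma_k$ be the Hilbert–Schmidt norm of $\mathcal K_k$ on $\mathcal P_k$. For a smooth noise density $p$, set

$$M_j=\|p^{(j)}\|_{L^1},\qquad A_k=\sum_{j\le k}j!\,|c_j|,\qquad \tau_k=\frac{M_{k+1}}{(k+1)!},\qquad b_k=2^{k+1}A_k\tau_k+\sum_{j>k}|c_j|M_j.$$

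**Proposition 5.1 (Risk bound).** *Let $T$ be regular and $K$ entire. Suppose $p$ is smooth and a.e. positive, every $M_j$ is finite, and $\sum_j|c_j|M_j<\infty$. For $1\le k=O(\log n)$, the excess risk of Algorithm 1 is at most*

$$C\big[(k+\Gamma_k^2)(n^{-1}+\tau_k^2)+b_k^2\big],$$

*uniformly over $\mathcal Q$. Moreover, $\Gamma_k\le C^kA_k$.*

**Arbitrary unstable features.** The lower bounds need only one unstable bit, but the correction is not limited to one. Let $P_0,\dots,P_k$ be an orthonormal basis of $\mathcal P_k$. For a candidate predictor $t+g(t,u)$, define

$$\tilde g(t',u)=\sum_{j\le k}P_j(t')\int(\mathcal K_kP_j)(t)\,g(t,u)\,\mu(dt).$$

Then $g^2-2\tilde g$ is a label-free substitute for the joint squared loss.

**Proposition 5.2 (A label-free joint loss).** *Assume the setting of Thm. 4.4 with $\rho<\beta$. Let $X_U$ be a complementary feature in any standard Borel space. Let $\mathcal G$ be a finite class of measurable functions with $|g|\le1$. For a suitable degree $k$, the empirical minimizer $\hat g$ of $g^2-2\tilde g$ over $\mathcal G$ satisfies*

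$$\mathbb E(Y-T-\hat g)^2-\min_{g\in\mathcal G}\mathbb E(Y-T-g)^2\le n^{-\alpha^*/2+o(1)}\sqrt{\log(2|\mathcal G|)}.$$

*For Gaussian noise, the bound is $C\ell_n^3\sqrt{\log(2|\mathcal G|)/n}$.*

**Nearly Gaussian noise.** The theorems concern convergence to the optimum. A fixed tolerance can be easier to reach.

**Proposition 5.3 (Cost of a first-order correction).** *Suppose $Z$ has an absolutely continuous density with Fisher information $J<\infty$. For every $q\in\mathcal Q$, the right side of (2), with $1/J$ in place of $\sigma^2$, has excess risk at most $\sigma^2-1/J$.*

The bound is the slack in the Cramér–Rao inequality.

## 6 Examples

The table applies our results to a regular teacher. In the third row, the noise is a standard Gaussian plus a Poisson(1) number of independent jumps with density proportional to $e^{-|x|^\gamma}$, where $\gamma>1$. There $\beta=2$ and $\rho=\gamma/(\gamma-1)$.

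| Noise | Minimax excess risk without labels | Source |
|---|---|---|
| Gaussian | $\asymp\ell_n^4/n$ | Thm. 4.1(a) |
| Gaussian plus Poisson | $\le e^{C\ell_n}/n$, and $\ge e^{c\ell_n}/n$ infinitely often | Thm. 4.1(b,c) |
| Gaussian plus jumps | exponent $\max\{0,\,1-2/\gamma\}$ | Thm. 4.4 |
| Laplace, logistic, finite-variance Student | no polynomial rate | Cor. 4.3 |
| Non-Gaussian finite mixture of Gaussians | $\ge e^{-C\sqrt{\log n}}$ | Cor. 4.3 |
| Any bounded noise | $\ge c$ | Cor. 4.3 |

Every exponent in $[0,1]$ therefore occurs. In each of the first five rows, labels give rate $O(1/n)$ by Prop. 3.2.

## 7 Conclusion & Future Work

For binary labels, an informative stable predictor is enough to harness complementary features. In additive-noise regression, the shape of its residual decides the rate, and only Gaussian residuals make unlabeled data as useful as labels up to logarithms.

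**Remaining cases.** Thms. 4.1(b) and 4.2 cover all finite-variance noise. The exponent formula leaves out $\beta=1$ and laws for which the limit does not exist. The general lower bounds hold along subsequences of $n$, while those in Thm. 4.1(a) and the last part of Cor. 4.3 hold for all large $n$.

**Heavy-tailed teachers.** Thm. 4.2 uses all exponential moments of $T$. A teacher with heavier tails reveals $D_q$ over a wider range, and its rates remain to be determined.

**Non-additive teachers.** An identity like (2) holds when $P_{Y\mid T}$ is a natural exponential family. It is open whether these families have a similar characterization among smooth one-parameter teachers.

# Appendices

Below, $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L^2(\mu)$.

## A Proofs of Theorem 4.2 and Corollary 4.3

We begin with three lemmas. Define

$$\omega(\delta)=\sup\{\|N_q\|:\ \|q\|_\infty\le1,\ \|D_q\|\le\delta\}.$$

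**Lemma A.1 (Two indistinguishable domains).** *$R_n\ge\omega(n^{-1/2})^2/64$. In particular, $R_n\ge c/n$.*

*Proof.* Let $\|q\|_\infty\le1$ and $\|D_q\|\le n^{-1/2}$. Both $\pm q/4$ belong to $\mathcal Q$. Put $D=D_q/4$ and $N=N_q/4$.

The $\chi^2$ divergence between the two laws of one unlabeled example is $\mathbb E[4D^2/(1-D^2)]\le4/(15n)$. The KL divergence between the two samples is thus at most $4/15$. By Pinsker's inequality, their total variation distance is below $1/2$.

By (3), the two optimal predictors differ in absolute value by $2|N|/(1-D^2)\ge2|N|$. Given $X_S$, each value of $X_U$ has probability at least $1/4$ in both domains. So the two excess risks of any fixed predictor sum to at least

$$\mathbb E\sum_{u=\pm1}\tfrac14\cdot\tfrac12\,(2N(T))^2=\|N\|^2.$$

Integrating against the minimum of the two sample laws gives $2R_n\ge\|N\|^2/2$. This proves the first claim.

For the second, take $q=\delta\tanh$ with $\delta\le1$. Then $N_q(t)=\delta\,\mathrm{Cov}(Z,\tanh(t+Z))>0$, so $\omega(\delta)\ge c\delta$. ∎

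For light-tailed $T$ and $h\in L^2(\mu)$, let $\hat h(z)=\int h(t)e^{izt}\mu(dt)$. This function is entire. By Cauchy–Schwarz,

$$|\hat h(z)|\le\|h\|\,B(z),\qquad B(z):=\big(\mathbb Ee^{2|\operatorname{Im}z||T|}\big)^{1/2}.$$

For regular $T$ we have $B(z)\le e^{|\operatorname{Im}z|}$.

Set $w_j=8R_{\lfloor e^{2j}\rfloor}^{1/2}$. This sequence is positive and nonincreasing, and Lemma A.1 gives $\omega(e^{-j})\le w_j$.

**Lemma A.2 (From learners to entire approximations).** *Let $T$ be light-tailed, and let $h$ be real with $\|h\|\le1$. There are entire functions $F_j$ such that*

$$|\varphi(\xi)F_j(\xi)-\hat h(\xi)\varphi'(\xi)|\le w_j\quad(\xi\in\mathbb R),\qquad |F_j(z)|\le w_je^jB(z)\quad(z\in\mathbb C).\tag{4}$$

*Consequently, $H_j=F_{j+1}-F_j$ satisfies*

$$|\varphi(\xi)H_j(\xi)|\le2w_j,\qquad |H_j(z)|\le4w_je^jB(z).\tag{5}$$

*Proof.* By homogeneity, every bounded real Borel $q$ satisfies

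$$|\langle h,N_q\rangle|\le w_j\big(\|q\|_\infty+e^j\|D_q\|\big).$$

Give the space of pairs $(q,d)$, with $d\in L^2(\mu)$, the norm $w_j(\|q\|_\infty+e^j\|d\|)$. The functional $(q,D_q)\mapsto\langle h,N_q\rangle$ has norm at most one on its subspace. Extend it by Hahn–Banach.

On pairs $(0,d)$, the extension equals $\langle\psi_j,d\rangle$ for some $\psi_j$ with $\|\psi_j\|\le w_je^j$. Evaluating it on $(q,0)$ gives

$$|\langle h,N_q\rangle-\langle\psi_j,D_q\rangle|\le w_j\|q\|_\infty.$$

The same bound holds for complex $q$, by applying it to $\operatorname{Re}(e^{i\theta}q)$ for a suitable $\theta$. For $q(y)=e^{i\xi y}$ we have $D_q(t)=e^{i\xi t}\varphi(\xi)$ and $N_q(t)=-ie^{i\xi t}\varphi'(\xi)$. Take $F_j=i\hat\psi_j$. ∎

The third lemma is a standard interpolation estimate.

**Lemma A.3 (Smallness spreads from an interval).** *Let $0<a\le r\le R/8$ and let $k\ge1$ be an integer. If $H$ is entire and $|z|\le r$, then*

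$$|H(z)|\le(2er/a)^k\max_{[-a,a]}|H|+(4r/R)^k\max_{|\zeta|=R}|H(\zeta)|.$$

*The second term can be omitted if $H$ is a polynomial of degree at most $k$.*

*Proof.* Interpolate $H$ at $k+1$ equally spaced nodes $x_i$ spanning $[-a,a]$. The absolute values of the Lagrange basis polynomials at $z$ sum to at most

$$\sum_{i=0}^k\frac{(2r)^k}{(2a/k)^k\,i!\,(k-i)!}=\Big(\frac{2r}{a}\Big)^k\frac{k^k}{k!}\le(2er/a)^k.$$

By Hermite's formula, the remainder is

$$\frac1{2\pi i}\oint_{|\zeta|=R}\frac{H(\zeta)}{\zeta-z}\prod_{i}\frac{z-x_i}{\zeta-x_i}\,d\zeta.$$

Its modulus is at most $2(4r/R)^{k+1}\max_{|\zeta|=R}|H|$, and $8r/R\le1$. ∎

**Proof of Theorem 4.2.** Suppose $R_n=O(n^{-\alpha})$ with $0<\alpha<1$. Then $w_j\le Ce^{-\alpha j}$. Choose $a>0$ such that $|\varphi|\ge1/2$ on $[-a,a]$.

*Convergence in the plane.* Fix $r\ge a$. Choose $\theta>0$ with $\theta\log(2er/a)=\alpha/2$. Then choose $R\ge8r$ with $\theta\log(R/(4r))\ge2$. Lemma A.3 with $k=\lceil\theta j\rceil$, together with (5), gives

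$$\max_{|z|\le r}|H_j|\le C_r\big(e^{-\alpha j/2}+e^{-j}\big).$$

Thus $F_j$ converges locally uniformly to an entire function $G_h$. By (4), $G_h=\hat h\varphi'/\varphi$ on $[-a,a]$.

*No poles.* Taking $h=1$ shows that $\varphi'/\varphi$ extends from $[-a,a]$ to a meromorphic function $\Phi$. By the identity theorem, $G_h=\hat h\Phi$ for every $h$. Given $z_0\in\mathbb C$, the function $t\mapsto e^{iz_0t}$ is nonzero in $L^2(\mu)$. Hence some real $h$ has $\hat h(z_0)\ne0$, and $\Phi$ has no pole at $z_0$.

*Conclusion.* Let $\Psi$ be the entire primitive of $\Phi$ with $\Psi(0)=0$. Then $\varphi=e^\Psi$ near zero. So $Z$ has all moments, and the numbers $i^j\mathbb EZ^j/j!$ are the Taylor coefficients of the entire function $e^\Psi$. It follows that $\mathbb E\cosh(cZ)<\infty$ for all $c$. Therefore $\mathbb Ee^{izZ}$ is entire and equals $e^{\Psi(z)}$. This proves the theorem, with $\Psi(z)=K(iz)$. ∎

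**Proof of Corollary 4.3.** Case (a) is immediate. In case (b), $M(w)=\mathbb Ee^{wZ}$ is entire of finite order. If it had no zero, Hadamard's factorization would make it the exponential of a polynomial. Then $Z$ would be Gaussian by Marcinkiewicz's theorem (see Thm. C.1). So $M$ has a zero, and Thm. 4.2 applies.

For the explicit bounds, let $w_0$ be a zero of $M$ of multiplicity $d$, and put $q_0(y)=y^{d-1}e^{w_0y}$. Then

$$D_{q_0}(t)=\partial_w^{d-1}\big(e^{wt}M(w)\big)\big|_{w_0}=0,\qquad N_{q_0}(t)=\partial_w^{d-1}\big(e^{wt}M'(w)\big)\big|_{w_0}=e^{w_0t}M^{(d)}(w_0)\ne0.$$

Replace $q_0$ by its real or imaginary part so that $\|N_{q_0}\|>0$. Let $q_1=q_0\mathbf 1_{[-b,b]}$ with $b\ge1$. Then $\|q_1\|_\infty\le e^{Cb}$.

For sub-Gaussian $T$ and $Z$, Jensen's inequality and Cauchy–Schwarz give

$$\|D_{q_1}\|^2+\|N_{q_1}-N_{q_0}\|^2\le\mathbb E\big[(1+Z^2)q_0(Y)^2\mathbf 1_{|Y|>b}\big]\le Ce^{-cb^2}.$$

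Take $b$ to be a large multiple of $\sqrt{\log n}$ and apply Lemma A.1 to $e^{-Cb}q_1$. If $T$ and $Z$ are bounded, a fixed $b$ makes the truncation error zero, which gives $R_n\ge c$. ∎

## B Proofs of Propositions 3.2 and 5.1

In this appendix $T$ is regular.

**Lemma B.1 (The denominator is bounded below).** *If $Z$ has an a.e. positive density, there is $\lambda>0$ such that $1-|D_q(t)|\ge\lambda$ for all $q\in\mathcal Q$ and $|t|\le1$.*

*Proof.* Otherwise there are $q_i\in\mathcal Q$ and $t_i\in[-1,1]$ with $|D_{q_i}(t_i)|\to1$. Pass to a subsequence along which $t_i\to t$ and $q_i\to q$ weak-\* in $L^\infty(\mathbb R)$. Translation is continuous in $L^1$, so $|D_q(t)|=1$. Since the density is positive, either $q=1$ a.e. or $q=-1$ a.e. But $Y$ has a density, so $|\mathbb Eq(Y)|\le1/2$ persists in the limit. This is a contradiction. ∎

Since $|N_q|\le\sigma$, line 4 of Algorithm 1 satisfies

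$$|\hat m-m_q|\le\lambda^{-1}|\hat N-N_q|+\sigma\lambda^{-2}|\hat D-D_q|\tag{6}$$

for any estimates $\hat D,\hat N$.

**Proof of Proposition 3.2.** Let $p_Y(y)=\int p(y-t)\mu(dt)$. Use the unbiased estimates

$$\hat D(t)=\frac1n\sum_iX_{U,i}\frac{p(Y_i-t)}{p_Y(Y_i)},\qquad \hat N(t)=\frac1n\sum_iX_{U,i}\frac{(Y_i-t)\,p(Y_i-t)}{p_Y(Y_i)}.$$

Their variances, integrated against $\mu$, sum to at most

$$\frac1n\iint\big(1+(y-t)^2\big)p(y-t)\,\frac{p(y-t)\,\mu(dt)}{p_Y(y)}\,dy.$$

For each $y$, the last fraction is a probability measure in $t$. The hypothesis therefore bounds the expression by $C/n$. Apply (6). ∎

We will need two bounds for $P\in\mathcal P_k$, $k\ge1$:

$$\max_{[-1,1]}|P|\le Ck\|P\|,\qquad |P(z)|\le\big(C(1+|z|)\big)^k\|P\|.\tag{7}$$

For the first, expand $P$ in the Legendre polynomials $L_j$, which satisfy $|L_j|\le1$ on $[-1,1]$ and $\int_{-1}^1L_j^2=2/(2j+1)$. The second then follows from Lemma A.3.

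**Proof of Proposition 5.1.** Write $D=D_q$ and $N=N_q$.

*The expansion.* The series $\sum_jc_j(-1)^jp^{(j)}$ converges in $L^1$. Its Fourier transform is $K'(i\xi)\varphi(\xi)=\mathbb E[Ze^{i\xi Z}]$, so its sum is $zp(z)$. Also,

$$D^{(j)}(t)=(-1)^j\int q(t+z)\,p^{(j)}(z)\,dz.$$

Hence $|D^{(j)}|\le M_j$ and $N=\sum_jc_jD^{(j)}$.

*Bias.* Let $Q$ be the Taylor polynomial of $D$ of degree $k$ at zero. For $j\le k$, Taylor's theorem on $[-1,1]$ gives

$$|D^{(j)}-Q^{(j)}|\le\frac{M_{k+1}}{(k+1-j)!}\le2^{k+1}j!\,\tau_k.$$

Therefore

$$\max_{[-1,1]}|D-Q|\le\tau_k,\qquad\max_{[-1,1]}|N-\mathcal K_kQ|\le b_k.\tag{8}$$

These bounds use only $\|q\|_\infty\le1$.

*Variance.* Let $\Omega$ be the event that the empirical Gram matrix of $P_0,\dots,P_k$ is at least $I/2$. By (7), the products $P_iP_j$ are bounded by $Ck^2$. Applying Hoeffding's inequality to each entry gives

$$\Pr(\Omega^c)\le2(k+1)^2e^{-cn/k^6}=o(1/n).$$

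Condition on design points in $\Omega$. Then $\hat D-Q$ is the sum of two least-squares fits. The fit to the values $(D-Q)(T_i)$ has norm at most $\sqrt2\tau_k$. The other is a fit to independent centered errors of variance at most one, so its coefficient vector is centered with covariance at most $2I/n$. For any linear map $L$ on $\mathcal P_k$, it follows that

$$\mathbb E\big[\|L(\hat D-Q)\|^2\mathbf 1_\Omega\big]\le2\|L\|_{\rm HS}^2\,(n^{-1}+\tau_k^2).$$

Use this with $L=I$ and $L=\mathcal K_k$, and combine it with (6) and (8). On $\Omega^c$, clipping keeps the loss bounded. This proves the risk bound.

Finally, (7) and Cauchy's estimate on circles of radius one give $\max_{[-1,1]}|P^{(j)}|\le j!\,C^k\|P\|$. The operator norm of $\mathcal K_k$ is thus at most $C^kA_k$. The extra factor $\sqrt{k+1}$ in the Hilbert–Schmidt norm is absorbed into $C^k$. ∎

## C Proof of Theorem 4.1

We use the following classical result. Marcinkiewicz [11] proved it for polynomial $\Psi$. The general statement was conjectured by Linnik and proved by Ostrovskii; see [10, Ch. II].

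**Theorem C.1 (Marcinkiewicz–Ostrovskii).** *Let $\Psi$ be entire, and suppose $e^{\Psi}$ is a characteristic function on $\mathbb R$. If $\log^+\max_{|z|\le r}|\Psi(z)|=o(r)$ as $r\to\infty$, then $\Psi$ is a polynomial of degree at most two.*

For a regular teacher, we apply Lemma A.2 with $h$ proportional to the reciprocal of the density of $T$. Then $\hat h(z)=c\sin z/z$. Whenever $\alpha^*>0$, the proof of Thm. 4.2 gives

$$F_j\longrightarrow G(z):=c\,\frac{\sin z}{z}\,\Psi'(z)\quad\text{locally uniformly.}\tag{9}$$

**Lemma C.2 (Removing the sine).** *Let $v$ be nondecreasing, and suppose $|G(z)|\le Ce^{|\operatorname{Im}z|+v(|z|)}$ for large $|z|$. Then $\max_{|z|\le r}|\Psi|\le Cr^2e^{v(2r)}$ for large $r$. In particular, if $v(r)=o(r)$, then $Z$ is Gaussian.*

*Proof.* We have $|\sin(x+iy)|^2=\sin^2x+\sinh^2y$. Hence $|\sin z|\ge e^{|\operatorname{Im}z|}/4$ on each square $\max\{|x|,|y|\}=(m+\frac12)\pi$, $m\in\mathbb N$. For large $r$, one such square encloses the disc of radius $r$ and lies within the disc of radius $2r$. On that square $|\Psi'|\le Cre^{v(2r)}$. Apply the maximum principle, integrate, and use Thm. C.1. ∎

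**Proof of (b).** Suppose the asserted bound fails for every $c>0$. Then $\log^+(nR_n)=o(\ell_n)$. In particular $\alpha^*>0$, so (9) holds, and

$$w_j\le\exp\big(-j+o(j/\log j)\big).$$

Let $k_j=\lceil j/(2\log j)\rceil$, and fix $a$ with $|\varphi|\ge1/2$ on $[-a,a]$. For large $j$, apply Lemma A.3 to $H_j$ with $k=R=k_j$ and $r=k_j/40$. By (5),

$$\max_{|z|\le k_j/40}|H_j|\le e^{-j/2+o(j)}+10^{-k_j}e^{k_j+o(k_j)}.$$

The right side is summable, and $k_j$ is eventually nondecreasing. Thus $|G-F_j|\le1$ on $|z|\le k_j/40$ for all large $j$.

Given $z$ of large modulus, choose the least $j$ with $k_j\ge40|z|$. Then $j/\log j=O(|z|)$, and (4) gives

$$|G(z)|\le1+w_je^je^{|\operatorname{Im}z|}\le e^{|\operatorname{Im}z|+o(|z|)}.$$

By Lemma C.2, $Z$ is Gaussian, a contradiction. ∎

**Proof of (a), upper bound.** Here $\mathcal K_k=\sigma^2\partial$ and $A_k=\sigma^2$. The $L^2$ norms of the Hermite polynomials give $M_j\le\sigma^{-j}\sqrt{j!}$.

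Take $k=\lceil2\ell_n\rceil$, so that $k!=n^{2+o(1)}$. Then $\tau_k$ and $b_k$ are at most $n^{-1+o(1)}$. The norms of $L^2(\mu)$ and $L^2[-1,1]$ are equivalent, so the corresponding Hilbert–Schmidt norms differ by a bounded factor. Since $\int_{-1}^1(L_j')^2=j(j+1)$,

$$\Gamma_k^2\le C\sum_{j\le k}(2j+1)\,j(j+1)\le Ck^4.$$

Prop. 5.1 gives $R_n\le C\ell_n^4/n$. ∎

**Proof of (a), lower bound.** Let $k=\lfloor\ell_n/4\rfloor$ and $P=\sum_{j\le k}(2j+1)L_j$. Then

$$P(1)=(k+1)^2,\qquad|P(-1)|=k+1,\qquad\int_{-1}^1P^2=2(k+1)^2.$$

Since $P(1)^2-P(-1)^2=2\int_{-1}^1PP'$, Cauchy–Schwarz gives $\|P'\|\ge ck^2\|P\|$. Rescale so that $\|P\|=1$.

Let $Z'$ be an independent copy of $Z$, and define the real polynomial $q_0(y)=\mathbb EP(y+iZ')$. The law of $Z+iZ'$ is rotation invariant, so $D_{q_0}=P$. Stein's identity gives $N_{q_0}=\sigma^2P'$.

By (7) and the Gaussian moment bounds, $|q_0(y)|\le(C(|y|+\sqrt k))^k$. Thus $q_1=q_0\mathbf 1_{|y|\le\log n}$ satisfies $\|q_1\|_\infty\le n^{1/4+o(1)}$. By Cauchy–Schwarz, the truncation changes $D_{q_0}$ and $N_{q_0}$ on $[-1,1]$ by at most

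$$(Ck)^k\Pr(|Z|>\log n-1)^{1/2}=o(1).$$

For large $n$, the function $q=q_1/(2\sqrt n)$ therefore satisfies $\|q\|_\infty\le1$, $\|D_q\|\le n^{-1/2}$ and $\|N_q\|\ge ck^2n^{-1/2}$. Apply Lemma A.1. ∎

**Proof of (c).** Now $K'(w)=w+e^w-1$, so $A_k=k+1$ and $c_j=1/j!$ for $j\ge2$. Convolution with a probability measure does not increase $L^1$ norms, so $M_j\le\sqrt{j!}$. With $k=\lceil2\ell_n\rceil$, we get $\tau_k,b_k\le n^{-1+o(1)}$ and $\Gamma_k\le C^k$. Apply Prop. 5.1. ∎

## D Proof of Theorem 4.4

**Upper bound on the risk.** Suppose $\rho<\beta$. In particular $\beta>1$.

We first bound $M_j$. Let $s=\max_{[\xi,\xi+1]}|\varphi|$, which lies in $(0,1]$. Since $|\varphi''|\le\sigma^2$, Taylor's theorem with step $\sqrt s$ gives $|\varphi'(\xi)|\le C\sqrt s$. Hence

$$|\varphi(\xi)|+|\varphi'(\xi)|\le C_be^{-|\xi|^b}\quad\text{for every }b\in(0,\beta).$$

So $Z$ has a smooth density $p$. Apply the inequality $\|f\|_{L^1}\le C(\|f\|_{L^2}+\|zf\|_{L^2})$ to $f=p^{(j)}$. By Plancherel's theorem, for $j\ge1$,

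$$M_j\le C\big(\|\xi^j\varphi\|_{L^2}+j\|\xi^{j-1}\varphi\|_{L^2}+\|\xi^j\varphi'\|_{L^2}\big)\le C_b^{\,j}\,j^{j/b}.$$

Thus $M_j\le j^{j/\beta+o(j)}$. Since $\beta>1$, the density is real-analytic and hence a.e. positive.

The coefficient formula for the order of an entire function gives $|c_j|\le j^{-j/\rho+o(j)}$. The hypotheses of Prop. 5.1 therefore hold, and

$$A_k,\ \Gamma_k\le k^{k(1-1/\rho)+o(k)},\qquad\tau_k\le k^{-k(1-1/\beta)+o(k)},\qquad b_k\le k^{-k(1/\rho-1/\beta)+o(k)}.$$

Let $\alpha_0=(1/\rho-1/\beta)/(1-1/\beta)$. Choose $k$ so that $(1-1/\beta)\,k\log k\sim\frac12\log n$. Then

$$\Gamma_k\le n^{(1-\alpha_0)/2+o(1)},\qquad\tau_k\le n^{-1/2+o(1)},\qquad b_k\le n^{-\alpha_0/2+o(1)}.\tag{10}$$

Prop. 5.1 gives $R_n\le n^{-\alpha_0+o(1)}$.

**Lower bound on the risk.** By Lemma A.1, $\alpha^*\le1$. Suppose $R_n=O(n^{-\alpha})$ for some $0<\alpha<1$. Then $w_j\le Ce^{-\alpha j}$, the function $\varphi$ has no zeros, and (9) holds.

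If $y=0$ or $0<y<1/\beta$, the definition of $\beta$ gives $\min_{|\xi|\le j^y}|\varphi(\xi)|\ge e^{-o(j)}$. By (5),

$$\max_{[-j^y,\,j^y]}|H_j|\le e^{-\alpha j+o(j)},\qquad|H_j(z)|\le Ce^{(1-\alpha)j+|\operatorname{Im}z|}.\tag{11}$$

*Case $\beta>1$.* Fix such a $y$, and let $y<x<y+\alpha(1-y)$. Put $\theta=1/(1-y)$. For large $j$, apply Lemma A.3 with

$$a=j^y,\qquad r=j^x,\qquad R=j/\log j,\qquad k=\lceil\theta j/\log j\rceil.$$

Using (11), we get

$$\max_{|z|\le j^x}|H_j|\le e^{(\theta(x-y)-\alpha)j+o(j)}+e^{(1-\alpha-\theta(1-x))j+o(j)}.$$

Both coefficients of $j$ equal $\theta(x-y)-\alpha$, which is negative. Summing gives $|G-F_j|\le1$ on $|z|\le j^x$ for large $j$.

Taking $j=\lceil|z|^{1/x}\rceil$ in (4) yields $|G(z)|\le Ce^{|\operatorname{Im}z|+|z|^{1/x}}$. By Lemma C.2, and since $x<1$, we have $\rho\le1/x$. Let $x$ and $y$ approach their upper limits, keeping $y=0$ if $\beta=\infty$. This gives

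$$1/\rho\ge1/\beta+\alpha(1-1/\beta).$$

Hence $\rho<\beta$ and $\alpha\le\alpha_0$, as required.

*Case $\beta<1$.* Choose $1<x<y<1/\beta$. By (11), $e^{iz}H_j(z)$ is bounded by $Ce^j$ in the upper half-plane and by $e^{-\alpha j+o(j)}$ on $[-j^y,j^y]$. Seen from any point of that half-plane with $|z|\le j^x$, the rest of the real line has harmonic measure $o(1)$, uniformly in $z$. The two-constants theorem gives

$$|H_j(z)|\le e^{-\alpha j/2+|\operatorname{Im}z|}\qquad(|z|\le j^x)$$

for large $j$. The lower half-plane is treated in the same way, using $e^{-iz}H_j(z)$.

Sum from $j=\lceil|z|^{1/x}\rceil$ and use (4). We obtain $|G(z)|\le Ce^{|\operatorname{Im}z|+|z|^{1/x}}$. Since $1/x<1$, Lemma C.2 makes $Z$ Gaussian. But then $\beta=2$, a contradiction. Thus $\alpha^*=0$. ∎

## E Proofs of Propositions 5.2 and 5.3

**Proof of Proposition 5.2.** Let $\Pi$ be the orthogonal projection of $L^2(\mu)$ onto $\mathcal P_k$. Fix $g\in\mathcal G$. For each $t$, set $q_t(y)=\mathbb E[g(t,X_U)\mid Y=y]$, so that $|q_t|\le1$. Complementarity and Fubini's theorem give

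$$\mathbb E[Zg(T,X_U)]=\int N_{q_t}(t)\,\mu(dt),\qquad\mathbb E\,\tilde g(T,X_U)=\int(\mathcal K_k\Pi D_{q_t})(t)\,\mu(dt).$$

For any $q$ with $|q|\le1$, and $Q$ as in (8),

$$\mathcal K_k\Pi D_q-N_q=\mathcal K_k\Pi(D_q-Q)+(\mathcal K_kQ-N_q).$$

By (7) and (8), this is at most $\varepsilon=Ck\Gamma_k\tau_k+b_k$ in absolute value on $[-1,1]$. Therefore

$$\big|\mathbb E(g^2-2\tilde g)+\sigma^2-\mathbb E(Y-T-g)^2\big|\le2\varepsilon.$$

The first bound in (7) says that $\sum_jP_j(t)^2\le Ck^2$. Cauchy–Schwarz then gives $|\tilde g|\le Ck\Gamma_k$. By Hoeffding's maximal inequality, the expected regret of the empirical minimizer is at most

$$C(1+k\Gamma_k)\sqrt{\log(2|\mathcal G|)/n}+4\varepsilon.$$

In general, apply (10). For Gaussian noise, take $k=\lceil2\ell_n\rceil$, for which $\Gamma_k\le Ck^2$ and $\varepsilon\le n^{-1+o(1)}$. ∎

**Proof of Proposition 5.3.** Let $s=-p'/p$ be the score of the noise. Then $\mathbb Es(Z)=0$, $\mathbb E[Zs(Z)]=1$ and $\mathbb Es(Z)^2=J$. Since $D_q'(t)=\mathbb E[s(Z)q(t+Z)]$,

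$$\partial_t\log\Pr[X_U=u\mid T=t]=\frac{uD_q'(t)}{1+uD_q(t)}=\mathbb E[s(Z)\mid T=t,X_U=u]$$

wherever the denominator is positive. By Jensen's inequality, the excess risk is

$$\mathbb E\big[\big(\mathbb E[Z-s(Z)/J\mid T,X_U]\big)^2\big]\le\mathbb E\big(Z-s(Z)/J\big)^2=\sigma^2-1/J.\qquad∎$$
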